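# Lexical Limits of Exact Grammar-Constrained Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

A checker for grammar-constrained decoding (GCD) is *exact* if it masks precisely the tokens after which no valid output remains. Bhat, Dandu, Park, and D'Antoni verified an exact checker for lexers that look one character ahead, do not consult the parser, and have a universal separator. We show that exactness can become impossible when the lexer matches only the terminals the parser expects.

We prove a dichotomy for one-lookahead lexers that have one accepting state per terminal and two terminals that cannot be extended, such as parentheses. If the lexer has no *fragile pair* of terminals, a condition testable in polynomial time, then exact masks are computable in polynomial time for every context-free grammar. If it has one, then some fixed unambiguous grammar has no computable exact checker.

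We also treat two other kinds of lexing, with the lexer given as input. For backtracking lexers, exact masking is EXPTIME-complete, and PSPACE-complete with a universal separator. For scannerless decoding, the OuMv hypotheses of Jin and Xu rule out decoding n tokens in lexer-independent time O(n^(3−ε)) after polynomial preprocessing.

## 1 Introduction

Programs that consume the output of a language model usually need it to follow a grammar. GCD enforces the grammar during generation: before each token is sampled, a *checker* removes the candidates that cannot lead to a valid output. A checker that removes too much loses valid outputs. One that removes too little lets the model enter a state from which it can never finish.

Bhat et al. [3] proved in Lean that the GreatGramma checker [19] makes neither error, assuming among other things a *universal separator*: whitespace that ends every lexeme and that the parser ignores. Their lexer does not consult the parser, never backtracks, and produces one segmentation of the text. Each of these three properties is given up in some practical systems.

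**Parser guidance.** A guided lexer considers only the terminals the parser can accept next [23]. It can therefore read `>>` as two closing brackets where no shift operator is possible. The llguidance engine [15] combines this idea with an Earley parser for general context-free grammars.

**Backtracking.** Lexers in the style of lex read ahead arbitrarily far and fall back to the longest complete match.

**Scannerless parsing.** Character-level engines such as XGrammar [6] accept a text if any of its segmentations parses.

We ask whether exact checkers survive these changes. Guidance is the most disruptive, because adding a production can then remove a sentence. In Figure 1, GT is the literal `>` and SHR is the literal `>>`.

| Grammar | Guided lexing of `>>` | Accepted texts |
|---|---|---|
| D → GT GT | GT GT | `>>` |
| D → GT GT and D → SHR D | SHR | none |

*Figure 1. With the second grammar, the lexer and parser read any run of `>` without an error, but generation can never stop.*

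Our main result is that one conflict of this kind, together with ordinary punctuation, lets a grammar express negation. Exact masks then become uncomputable. The separator of Bhat et al. excludes all such conflicts, and we identify the weaker condition that is actually needed.

**Contributions.**

- **A dichotomy for guided lexers** (Sections 4–6). For lexers with one accepting state per terminal and two terminals that cannot be extended, every context-free grammar has a computable exact checker if and only if the lexer has no fragile pair. The four literals `(`, `)`, `>`, `>>`, without ignored whitespace, already fall on the uncomputable side.
- **The complexity of backtracking** (Section 7.1). With the lexer as input, deciding one mask bit is EXPTIME-complete, and PSPACE-complete with a universal separator. Both lower bounds use a fixed grammar.
- **A conditional cubic bound for scannerless decoding** (Section 7.2). Under the OuMv hypotheses, Earley's exponent is optimal among checkers whose online time does not depend on the polynomially preprocessed lexer.

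Sections 8–10 discuss earlier work, state the limitations, and conclude.

## 2 GCD and Parser Guidance

### 2.1 Viable Prefixes and Checkers

A lexer and a grammar together determine a set of *accepted* texts over a character alphabet Σ. A text is *viable* if it is a prefix of an accepted text. Tokens are nonempty strings from a finite vocabulary. As in [3], every single character is a token.

A checker is *complete* if it allows every token that leaves the text viable. It is *sound* if, from a viable text, it allows no other token. It is *exact* if it is both and allows end-of-stream precisely after accepted texts. If some text is accepted, a computable exact checker decides viability: feed it the text one character at a time.

**Informal theorem (Dichotomy).** *Consider a guided one-lookahead lexer with one accepting state per terminal and two terminals that cannot be extended. If guidance never enables two terminals to be adjacent that could not be adjacent without it, then every context-free grammar has a polynomial-time exact checker. Otherwise, some unambiguous grammar has no computable exact checker.*

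### 2.2 The Argument at a High Level

The more terminals the parser expects, the harder it is for a lexeme to end. A pair of terminals s, t is fragile if the lexer can produce s t when nothing else is expected, but not when everything is.

Without fragile pairs, the terminal sequences the lexer can still produce do not depend on future guidance. The checker can then intersect the grammar with a regular language.

With a fragile pair, we build a grammar in which every sentence must pass through s t. One branch of the grammar vetoes a sentence by expecting every terminal at that point. The veto also blocks the branch that issues it, so it creates no new way to finish. Two such branches can veto every incorrect Turing-machine computation.

## 3 Formal Models

### 3.1 Lexer Specifications

Let Γ be a finite set of terminals. Let W be either empty or {w}, where w ∉ Γ is an ignored whitespace terminal.

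A *lexer* is a deterministic finite automaton over Σ with a partial transition function δ. Its accepting states are labeled by Γ ∪ W, and every label occurs. Every state is reachable and can reach an accepting state, and the start state is not accepting. A *lexeme* of t is a string leading to a state labeled t.

For A ⊆ Γ, let Pre(A) be the set of prefixes of lexemes of terminals in A ∪ W.

### 3.2 Grammars and Segmentations

A grammar defines a nonempty context-free language L ⊆ Γ\*. Write Pref(L) for its set of prefixes, and put

next(z) = { t ∈ Γ : zt ∈ Pref(L) }.

A *segmentation* is a sequence of lexemes u₁, …, uₖ whose *terminal string* lies in Pref(L). The terminal string is the sequence of their labels with w erased. Let zᵢ be the terminal string of u₁, …, uᵢ, and let cᵢ be the first character of uᵢ.

A lexing discipline imposes a condition at each i < k.

| Discipline | Condition |
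|---|---|
| One-lookahead, as in [3] | uᵢcᵢ₊₁ ∉ Pre(Γ) |
| Guided | uᵢcᵢ₊₁ ∉ Pre(next(zᵢ₋₁)) |
| Backtracking | no prefix of uᵢ⋯uₖ longer than uᵢ is a lexeme |
| Scannerless | none |

A text is accepted if it equals u₁⋯uₖ for a segmentation that obeys the discipline and has zₖ ∈ L.

### 3.3 Assumptions

A lexer is *injective* if each t ∈ Γ ∪ W labels exactly one state q_t. This is how we read the fields `term_inj` and `term_surj` of the lexer specification in [3]. In an injective lexer, a terminal t ∈ Γ is *closed* if q_t has no outgoing transition.

A lexer has a *universal separator* if W = {w}, the lexemes of w are the nonempty runs of one character ␣, and no other lexeme contains ␣.

Sections 4–6 concern the guided discipline and injective lexers.

## 4 Guided Lexing

### 4.1 The Executable Lexer

The guided lexer keeps a pair (z, u) of committed terminals and buffered characters, initially (ε, ε). On a character c it applies the first possible rule below, and fails if neither applies.

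1. *Extend.* If uc ∈ Pre(next(z)), move to (z, uc).
2. *Commit.* If u is a lexeme of some t ∈ next(z) ∪ W, let z′ = zt, or z′ = z when t = w. If c ∈ Pre(next(z′)), move to (z′, c).

**Lemma 1 (Lexing equivalence).** *The lexer reaches (z, u) on a nonempty text x if and only if there is a guided segmentation u₁, …, uₖ such that z = zₖ₋₁, x = u₁⋯uₖ₋₁u, and u is a nonempty prefix of uₖ.*

*Proof.* In a segmentation, the label of uᵢ belongs to next(zᵢ₋₁) ∪ W. Hence every prefix of uᵢ belongs to Pre(next(zᵢ₋₁)), and the lexer extends throughout uᵢ. At the boundary, the guided condition disables the first rule, and the second applies.

Conversely, both rules preserve z ∈ Pref(L) and u ∈ Pre(next(z)). So u can be completed to a lexeme of a terminal in next(z) ∪ W. Each earlier commit happened because the first rule failed, which is the guided condition at that boundary. ∎

In particular, acceptance is decidable.

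### 4.2 Fragile Pairs

For s, t ∈ Γ ∪ W and A ⊆ Γ, write s →_A t if some lexeme of t begins with a character c for which δ(q_s, c) is undefined or cannot reach a state labeled in A ∪ W. Enlarging A can only shrink this relation.

A pair (s, t) ∈ Γ² is *joinable under* (A, B) if

- s →_A t, or
- W = {w}, s →_A w, and w →_B t.

The pair is *possible* if it is joinable under ({s}, {t}), and *robust* if it is joinable under (Γ, Γ). It is **fragile** if it is possible but not robust. All three properties can be tested in polynomial time by graph search.

With a universal separator, every pair is robust. Every pair beginning with a closed terminal is also robust. In Figure 1, (GT, GT) is fragile.

Ignored whitespace does not by itself prevent fragility. Suppose `#` is a literal and another terminal in Γ matches `#` followed by the rest of the line, newline included. Every character then extends `#` when all terminals are expected, so the pair (`#`, `(`) is fragile.

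**Lemma 2 (Locality).** *Let s₁⋯sₙ ∈ Pref(L) and Aᵢ = next(s₁⋯sᵢ₋₁).*

*(a) If s₁⋯sₙ is the terminal string of a guided segmentation, then each (sᵢ, sᵢ₊₁) is joinable under (Aᵢ, Aᵢ₊₁).*

*(b) Suppose these pairs are joinable for all i ≥ j, where j ≥ 1. Then every guided segmentation with terminal string s₁⋯sⱼ that does not end in whitespace extends to one with terminal string s₁⋯sₙ.*

*Proof.* By injectivity, the guided condition after a lexeme depends only on its label, the expected set, and the next character.

(a) If the lexemes of sᵢ and sᵢ₊₁ are adjacent, their boundary witnesses the first form of joinability. Otherwise, the expected set is Aᵢ₊₁ throughout the whitespace between them. The first and last boundaries of that whitespace witness the second form.

(b) For i = j, …, n−1, append the one or two lexemes that witness joinability. Each new boundary satisfies the guided condition, and earlier boundaries are unaffected. ∎

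## 5 An Exact Checker Without Fragile Pairs

**Theorem 3.** *For guided injective lexers without fragile pairs, viability is decidable in time polynomial in the sizes of the lexer, the grammar, and the text. For a fixed such lexer, grammar, and vocabulary, an exact checker computes the mask after n characters in O(n²) time.*

*Proof.* Let L′ consist of the words of L in which every adjacent pair is robust. This is the intersection of L with an automaton of |Γ| + 1 states, so L′ has a grammar of polynomial size.

By Lemma 2(a) and monotonicity, every adjacent pair in the terminal string of a guided segmentation is possible. Since no pair is fragile, every such pair is robust. Conversely, robust pairs are joinable under all expected sets. Lemma 2(b) therefore shows that the terminal strings of accepted texts are exactly the words of L′. In particular, the empty text is viable if and only if L′ is nonempty.

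We claim that a nonempty text is viable if and only if the lexer reaches a state (z, u) satisfying one of the following.

1. The buffer u is a prefix of a lexeme of some t ∈ Γ with zt ∈ Pref(L′).
2. The buffer u is a prefix of a whitespace lexeme, and z ∈ L′.
3. The buffer u is a prefix of a whitespace lexeme, and some t ∈ Γ satisfies zt ∈ Pref(L′) and w →_A t, where A = next(z).

Suppose the text extends to an accepted one. By Lemma 1, u is a prefix of a lexeme in the accepting segmentation, and z is the terminal string before that lexeme. If the lexeme is not whitespace, condition 1 holds. If it is whitespace and no terminal of Γ follows, condition 2 holds. Otherwise, the boundary just before the next terminal of Γ gives condition 3.

Conversely, complete u to the lexeme named in the condition. Under condition 2, the resulting text is accepted. Under condition 3, also append the lexeme of t that witnesses w →_A t. Under conditions 1 and 3 we now have a guided segmentation with terminal string zt ∈ Pref(L′). Lemma 2(b) extends it to a word of L′. This proves the claim.

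The checker runs two Earley recognizers [8], on grammars for L and L′ from which useless nonterminals have been removed. The first supplies next(z) to the lexer, and the second decides the three conditions. Each committed terminal costs polynomial time, and O(n²) for a fixed grammar. Trying all tokens of a fixed vocabulary, and end-of-stream, commits only boundedly many terminals. ∎

## 6 Impossibility

Fix an injective lexer with a fragile pair (s, t) and distinct closed terminals p₀ and p₁.

### 6.1 A Fragile Pair Implements a Veto

Let Δ be a finite alphabet and ◇ a new symbol. Choose an injective fixed-length code η from Δ ∪ {◇} to words over {p₀, p₁}, and extend it by concatenation. Fix one lexeme for each of p₀ and p₁. For g ∈ Δ\*, let x_g be the text that spells η(g) with these lexemes.

Given context-free languages N₀, N₁ ⊆ Δ\*, define L(N₀, N₁) = B ∪ V₀ ∪ V₁, where

- B = { η(h◇) s t : h ∈ Δ\* },
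- Vᵢ = { η(h◇) y s t pᵢ : h ∈ Nᵢ, y ∈ Γ\* } for i = 0, 1.

Every word of this language has a unique prefix of the form η(h◇). The three parts are pairwise disjoint. After that prefix, words of B have exactly two terminals, while words of Vᵢ have at least three and end in pᵢ.

**Lemma 4 (Veto).** *For the language L(N₀, N₁), the text x_g is viable if and only if some h ∈ gΔ\* lies outside N₀ ∪ N₁.*

*Proof.* Suppose h ∈ gΔ\* lies outside N₀ ∪ N₁. The only word of the language beginning with η(h◇) is η(h◇) s t. Thus the expected set is {s} at s and {t} at t, and (s, t) is joinable there because it is possible.

Since p₀ and p₁ are closed, spelling η(h◇) gives a guided segmentation, and its last terminal forms a robust pair with s. By Lemma 2(b), it extends to an accepted text. That text begins with x_g.

Conversely, suppose an accepted text begins with x_g. The lexemes spelling η(g) form a guided segmentation, and none of them can be extended. By Lemma 1 and determinism of the lexer, the accepting segmentation begins with these lexemes. Its terminal string is therefore η(h◇) d for some h ∈ gΔ\* and d ∈ Γ\*.

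Assume h ∈ Nᵢ for some i. Then every extension of η(h◇) is a prefix of a word in Vᵢ, so the expected set is Γ at every position of d. In each of B, V₀, and V₁, the word d contains s immediately followed by t. Lemma 2(a) makes (s, t) joinable under (Γ, Γ), contradicting fragility. ∎

### 6.2 From Vetoes to Uncomputability

**Theorem 5.** *Let a guided injective lexer have a fragile pair and two closed terminals. Then there is a fixed unambiguous context-free grammar whose set of viable texts is complete for the recursively enumerable sets. Its terminal language is a disjoint union of two deterministic context-free languages. This grammar has no computable exact checker.*

*Proof.* Let S ⊆ {0,1}\* be recursively enumerable, and take a deterministic Turing machine accepting S. We use the classical encoding of computations by two pushdown languages [10, 11]. Write an accepting computation on input e as

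e § C₀ᴿ § C₁ § C₂ᴿ § ⋯,

where the Cⱼ are successive configurations and ᴿ denotes reversal.

Adjacent blocks have opposite orientations, so a deterministic pushdown automaton can check that one correctly follows the other. Let K₀ check the first block against the second, the third against the fourth, and so on. Let K₁ check the remaining adjacent pairs. Both also check the format and that the last configuration accepts. Then K₀ and K₁ are deterministic context-free languages over some alphabet Δ, and

e ∈ S if and only if some word of K₀ ∩ K₁ begins with e§.

Put Nᵢ = Δ\* ∖ Kᵢ. These languages are deterministic context-free, by closure under complement. For L = L(N₀, N₁), Lemma 4 gives

x_(e§) is viable if and only if e ∈ S.  (1)

The language B ∪ V₀ is deterministic. An automaton decodes η, decides whether h ∈ N₀, and after ◇ runs one of two finite automata according to the answer. The language V₁ is deterministic for the same reason. Deterministic context-free languages have unambiguous grammars, and so does their disjoint union L.

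Viability is recursively enumerable because acceptance is decidable. Choosing S complete and applying (1) proves completeness. A computable exact checker would decide viability, so none exists. ∎

Theorems 3 and 5 together prove the dichotomy.

### 6.3 Approximate Checkers and Restricted Grammars

One might accept occasional dead ends, or use only regular grammars. The same construction limits both approaches.

**Corollary 6.** *Fix a lexer as in Theorem 5.*

*(a) Some unambiguous grammar has, for each n, a family of 2ⁿ texts of length O(n), at most n of which are viable. Every computable complete checker, fed one character at a time, admits all 2ⁿ of them once n is large enough.*

*(b) With a right-linear grammar as input, viability is PSPACE-hard.*

*Proof.* (a) We use Post's construction of a simple set [20]. For each i ≥ 1, put into S the first string of length at least i enumerated by the i-th machine, if there is one. Then S is recursively enumerable, has at most n strings of length n, and meets every infinite recursively enumerable set.

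Apply the construction of Theorem 5 to S, and take the texts x_(e§) with |e| = n. By (1), at most n of them are viable. For a computable complete checker, the set of e such that it masks some character of x_(e§) is decidable and disjoint from S. That set is therefore finite.

(b) Given a nondeterministic finite automaton over {0,1}, let N₀ = N₁ be its language. Then L(N₀, N₁) has a right-linear grammar of polynomial size. By Lemma 4, the empty text is viable if and only if the automaton rejects some word. This problem is PSPACE-complete [16]. ∎

The two deterministic languages in Theorem 5 cannot be replaced by one.

**Proposition 7.** *If L is deterministic context-free, then the texts accepted under guided lexing form a context-free language, so viability is decidable.*

*Proof.* The predicting-machine construction [11, Chapter 10] gives a deterministic pushdown automaton for L that knows next(z) after reading z. A pushdown automaton over characters guesses a segmentation and feeds its terminals to this machine. It checks the guided condition at each boundary in its finite control. ∎

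## 7 Backtracking and Scannerless Lexers

In this section the lexer is part of the input and need not be injective.

### 7.1 Backtracking

**Theorem 8.** *Given a lexer, a grammar, and a text, viability under backtracking is EXPTIME-complete. For lexers with a universal separator, it is PSPACE-complete. Both lower bounds hold for injective lexers, for one mask bit after a viable text, and for a fixed grammar. That grammar is deterministic in the first case and regular in the second.*

*Proof.* **Upper bounds.** A finite transducer can guess a segmentation and verify it using *obligations*, as in [17]. When it ends a lexeme, it keeps running the lexer from that lexeme's final state, and rejects if this run ever accepts again. The pending runs are stored as a set of lexer states, so the transducer has exponential size.

Compose the transducer with a pushdown automaton for L, restrict the input to extensions of the given text, and test emptiness. This takes exponential time.

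Now assume a universal separator. Truncating a backtracking segmentation at a boundary leaves a backtracking segmentation. Any such segmentation can also be continued by arbitrary lexemes of Γ separated by ␣, because no lexeme contains both ␣ and another character.

Hence a nonempty text x is viable if and only if some backtracking segmentation covers x and has its last lexeme starting inside x. Guess the boundaries in x and the labels, and test that the terminal string lies in Pref(L). Then guess the rest of the last lexeme one character at a time, checking the labels and obligations. This uses nondeterministic polynomial space, which equals PSPACE.

**PSPACE-hardness.** Deciding whether deterministic finite automata 𝒜₁, …, 𝒜ₖ over {0,1} accept a common word is PSPACE-complete [13]. We may assume that one of them rejects some word. Use a universal separator and three terminals:

- A, with the single lexeme `a`;
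- GOOD, with lexemes `b`y`!` for y ∈ {0,1}\*;
- BAD, with lexemes `a`ⁱ`b`y`!` for 1 ≤ i ≤ k and y rejected by 𝒜ᵢ.

The lexer counts the initial `a`s and then runs the corresponding automaton. It has polynomial size and needs only one accepting state per terminal. Let L = A\* ∪ A\* GOOD.

The text `a`ᵏ is viable. An accepted extension of `a`ᵏ`b` must begin with k lexemes of A followed by a lexeme `b`y`!`. This segmentation obeys longest match exactly when no `a`ⁱ`b`y`!` is a lexeme of BAD. Thus `b` is allowed after `a`ᵏ if and only if the automata accept a common word.

**EXPTIME-hardness.** Deciding whether one pushdown automaton and a list of deterministic finite automata accept a common word is EXPTIME-complete (see [21]). We first replace the pushdown automaton by the fixed language D of balanced strings over `()` and `[]`.

Normalize the automaton so that it starts and accepts with an empty stack, and each transition pushes one symbol, pops one symbol, or leaves the stack unchanged. Encode a transition by its fixed-width binary index, writing the bits as `()` and `[]`. For a push, append a fixed-width code of the symbol in opening brackets. For a pop, append the mirror image of that code in closing brackets.

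A sequence of encoded transitions is balanced exactly when its stack operations are consistent and leave the stack empty. One new finite automaton checks the format and the control states. Each given automaton is modified to run on the letters that the transitions read. All have polynomial size.

Now repeat the previous construction over the bracket alphabet, without whitespace. Replace GOOD by one terminal for each of `b`, `!`, and the four brackets, and let L = A\* ∪ A\* `b` D `!`. The same argument shows that `b` is allowed after `a`ᵏ if and only if the finite automata accept a common word of D. ∎

Since P ≠ EXPTIME, no exact checker for all backtracking lexers has both polynomial preprocessing and polynomial online time. This conclusion uses no unproved assumption.

### 7.2 Scannerless Decoding

For a fixed grammar, a scannerless checker can keep one lexer run from every earlier position and pass the matches to Earley's algorithm. After preprocessing, this handles n characters in O(n³) time, however large the lexer is. If the text is known in advance, Valiant's algorithm [22] decides acceptance from the same matches in O(n^2.38) time. We show that, under a published hypothesis, no such saving is available online.

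**OuMv_d hypothesis** (Jin and Xu [12]). An algorithm receives T ⊆ [M]^d and then M queries (U₁, …, U_d), each a tuple of subsets of [M]. Before seeing the next query, it must decide whether T meets U₁ × ⋯ × U_d. For no γ > 0 can this be done in total time O(M^(d+1−γ)).

**Theorem 9.** *Assume the OuMv_d hypothesis for every d ≥ 2. There is a fixed grammar with the following property. For no ε > 0 does an exact scannerless checker preprocess the lexer in polynomial time and then handle n one-character tokens in total time O(n^(3−ε)), with a constant independent of the lexer.*

*Proof.* The grammar has a terminal for each of the characters 0, 1, #, %, ⟨, ⟩, and one more terminal EDGE. With c ranging over the six characters, its productions are:

```
S → J # X
X → 0 X 0 | 0 X 1 | 1 X 1 | EDGE Y %
Y → 0 Y 0 | 0 Y 1 | 1 Y 1 | # | # J #
J → ε | c J
```

**Encoding a tensor.** Let T ⊆ [m]ᵏ × [m]ᵏ be nonempty. For a k-tuple U of subsets of [m], let χ(U) ∈ {0,1}^(km) concatenate their characteristic vectors. Regard a ∈ [m]ᵏ as a tuple of singletons. Then a ∈ U₁ × ⋯ × Uₖ if and only if χ(a) ≤ χ(U) bitwise.

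The lexemes of EDGE are the strings ⟨χ(a) y χ(b)⟩ such that (a, b) ∈ T and y begins and ends with #. A deterministic automaton recognizes them by remembering a and the bits since the last #, as long as those bits form a prefix of some χ(b). For fixed k, the lexer has size polynomial in m.

Feed the checker a header consisting of all records #χ(a)ᴿ⟨χ(a), followed by all records #χ(b)⟩χ(b)ᴿ. For a query (U, V), where U and V are k-tuples of sets, append #χ(V)%χ(U) and read the end-of-stream bit. Every text is viable because S begins with J, so all these tokens are allowed.

**Correctness.** In any derivation of the current text, EDGE runs from the ⟨ in the record of some a to the ⟩ in the record of some b. It can do so exactly when (a, b) ∈ T. The delimiters force X to compare χ(a) with the last χ(U), and Y to compare χ(b) with the last χ(V). The occurrences of J absorb the remaining text, including earlier queries.

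Hence end-of-stream is allowed if and only if some (a, b) ∈ T has χ(a) ≤ χ(U) and χ(b) ≤ χ(V). This answers the query.

**Running time.** Suppose the checker exists. We may take ε ≤ 1. Put k = ⌈4/ε⌉ and d = 2k. The header and mᵏ queries have total length O(m^(k+1)), so they cost

O(m^((k+1)(3−ε))) ≤ O(m^(3k−1)).

After each batch of mᵏ queries, undo the checker's memory writes and start again. The amortized cost per query is O(m^(d−1)). Building and preprocessing the lexer costs O(m^C) for some constant C ≥ 1.

Given an OuMv_d instance of side M, let γ = min(1/k, 1/(2C)) and m = ⌊M^γ⌋. Split the tensor into O((M/m)^d) blocks of side m, and use one checker for each nonempty block. Since M ≥ mᵏ, an incomplete last batch changes the cost by at most a constant factor. The total time is

O((M/m)^d · (m^C + M·m^(d−1))) = O(M^(d+1−γ)),

contradicting the hypothesis. ∎

## 8 Related Work

### 8.1 Constrained Decoding

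GreatGramma is due to Park, Zhou, and D'Antoni [19]. Bhat et al. [3] verified it and isolated the separator assumption from which this paper starts. Li et al. [14] accelerate the online check while assuming that the lexer can complete whatever the parser allows. Bouayad [4] couples speculative lexing to a GLR stack and reports soundness and completeness on production grammars. Theorem 5 concerns guarantees for all grammars, and does not contradict results about particular ones. We know of no earlier uncomputability result or classification for guided lexers in GCD.

### 8.2 Lexing

Van Wyk and Schwerdfeger [23] developed context-aware scanning for LR parsers, the setting of Proposition 7. Ford [9] proved emptiness undecidable for parsing expression grammars, which have explicit syntactic predicates. Lemma 4 obtains negation from an ordinary grammar and a single lexical conflict. The step from negation to undecidability is Hartmanis's [10].

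For longest match, Nidhögg uses obligation automata [17] and proves a question about possible token boundaries PSPACE-complete [18]. Dalirrooyfard and Ye [5] show that zero-delay online tokenization has no polynomial algorithm unless P = NP. The PSPACE part of Theorem 8 is close to these results and shows that the hardness survives a separator. The EXPTIME part measures what a parser adds when there is none.

### 8.3 Lower Bounds for Parsing

Abboud, Backurs, and Vassilevska Williams [1] derive offline parsing lower bounds from clique detection. Our header, which lists all tuples, follows their idea. Offline bounds cannot exceed the matrix multiplication exponent for general algorithms, whereas Theorem 9 reaches exponent three.

Dudek and Gawrychowski [7] reduce online context-free recognition to online matrix-vector multiplication. Alpay and Senturk [2] prove lower bounds for masking engines that preserve parse structure. Theorem 9 makes no assumption about the checker's internal state.

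## 9 Discussion

### 9.1 Design Lessons

An engine with guided lexing can test its lexer for fragile pairs at compile time. If there are none, Theorem 3 gives exact masks for every grammar. If there are some, exactness requires a further restriction, such as a deterministic parser.

The test also applies to a non-injective lexer whose whitespace, if any, has one accepting state. Give each accepting state its own terminal and substitute these into the grammar. The accepted texts do not change, because the copies of a terminal are always expected together.

### 9.2 Scope and Limitations

The dichotomy does not classify lexers that have a fragile pair but fewer than two closed terminals. For non-injective lexers, splitting terminals gives only a sufficient condition for computability. The hard grammars are purpose-built, and our guided discipline is an idealization. We claim no failure of a particular implementation on a particular production grammar.

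Theorem 9 is conditional, and its lexer grows with the text. It does not settle online recognition when both the grammar and the lexer are fixed. None of our proofs has been machine-checked.

## 10 Conclusion

For guided injective lexers with two closed terminals, fragile pairs separate polynomial-time exact decoding from uncomputability. A universal separator guarantees the first outcome, but it does not remove the PSPACE-hardness of backtracking. An exactness guarantee for GCD therefore has to specify how the text is lexed as well as which grammars are allowed.
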